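# Cross-Validated Conformal Prediction with Conditional Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional calibration method of Gibbs, Cherian and Candès gives finite-sample coverage under every covariate shift in a $d$-dimensional linear class, but it needs calibration data that the model never saw. We remove this split. For i.i.d. data and an arbitrary learning algorithm, we give a nested cross-validation procedure that calibrates on all $n$ observations, never retrains on the test point, and covers with probability at least $1-\alpha$ under every non-negative shift in the class. The guarantee has no error term, no restriction on $d$, and no factor of two as in the jackknife+.

The procedure is *faithful*: if the fitted score does not depend on the training data, it returns the conditional calibration set computed from the whole sample. A smoothed version stays close to its full conformal counterpart when the learner is stable.

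We also establish limits on faithful methods. For $\alpha<1/2$ and a growing number of overlapping groups, any such method based on one round of out-of-fold scores can have coverage tending to zero on a group. For features in general position, coverage *exactly* $1-\alpha$ requires fits that omit at least $d$ observations. Omitting $2d+1$ suffices, at the cost of $n^{O(d)}$ fits. For marginal coverage or disjoint groups, omitting three suffices.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $1\le i\le n+1$, be independent draws from an unknown distribution $P$. We see the first $n$ pairs and $X_{n+1}$. We also have a black-box *learner* that turns a dataset into a conformity score $S(x,y)$, such as the absolute residual of a fitted regression. For any $d$-dimensional linear class $\mathcal F$, the conditional calibration method of Gibbs, Cherian and Candès (2023), hereafter GCC, produces a randomized set with

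$$
\mathbb E\big[f(X_{n+1})\big(\mathbf 1\{Y_{n+1}\notin \hat C(X_{n+1})\}-\alpha\big)\big]=0\qquad\text{for all } f\in\mathcal F. \tag{1.1}
$$

For $f\ge0$, this says that coverage is still $1-\alpha$ after the test covariates are reweighted by $f$. Indicator functions give coverage on groups, which may overlap.

This result treats the score as fixed, so the data must be divided between training and calibration. The division costs much more here than in marginal conformal prediction. With generic features and fewer than $d$ calibration points, the GCC set ignores the score entirely. For a rare group, training and calibration compete for the same few observations.

One would like a method that

1. has a conditional guarantee for every learner,
2. uses essentially all the data for both training and calibration, and
3. does not rerun the learner for each test point and candidate response.

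Splitting gives up the second property, and full conformal prediction (Vovk et al., 2005) gives up the third. For marginal coverage, the standard compromise is the jackknife+ of Barber et al. (2021a), which guarantees $1-2\alpha$. This paper asks whether cross-validation can deliver all three properties, and at what level.

### 1.1 Preview of contributions

Coverage alone can be achieved by ignoring the data, so we need a way to say that a method uses the whole sample. Call a method *faithful* if, whenever the learner happens to return one fixed score, the method returns the GCC set calibrated on all $n$ observations. The method is not told that the learner behaves in this way.

#### 1.1.1 Conditional coverage without a split

Our main procedure is faithful and satisfies

$$
\mathbb P_f\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ge 1-\alpha\qquad\text{for all non-negative } f\in\mathcal F,
$$

where $\mathbb P_f$ reweights the test point by $f$ (Theorem 1). This holds for every distribution, learner, sample size and dimension. In the leave-one-out version, each fit omits at most two observations. The $K$-fold version needs $1+\binom K2$ fits. GCC's lower bound on coverage under Lipschitz shifts carries over as well (Theorem 3).

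Stability of the learner affects only the size of the sets. With a smoothed calibration step, we bound the disagreement with full conformal prediction in terms of the learner's instability, with no condition on the dimension or the design (Theorem 2).

#### 1.1.2 What must be left out

The obvious approach is to pass cross-validated scores to GCC's quantile regression. We show that this can fail completely, and that no faithful repair based on the same scores exists. We then find, up to a factor of about two, how many observations must be left out to recover the equality (1.1).

| Access to the learner | Guarantee available to a faithful method | Theorem |
|---|---|---|
| One round of out-of-fold scores | Coverage on a group can tend to $0$ (for $\alpha<1/2$, $d\to\infty$) | 4 |
| Fits omitting at most $2$ observations | At least $1-\alpha$ for all non-negative shifts | 1 |
| Fits omitting fewer than $d$ observations | Equality (1.1) is impossible for generic features | 5 |
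| Fits omitting at most $2d+1$ observations | Equality (1.1), using $n^{O(d)}$ fits | 6 |

The last row includes a faithful leave-three-out method whose marginal coverage is exactly $1-\alpha$ for every learner. To our knowledge, even this special case is new.

### 1.2 Outline

Section 2 presents the procedure for finite dimensional classes, and Section 3 extends it to infinite dimensional ones. Section 4 contains the impossibility results and the exact construction. Sections 5 and 6 discuss computation, practical choices and limitations. Full proofs are in the Appendix.

**Notation.** Put $N=n+1$ and fix $\alpha\in(0,1)$. For $f\ge0$, write $\mathbb E_f[\,\cdot\,]=\mathbb E[f(Z_N)\,\cdot\,]/\mathbb E[f(Z_N)]$, with $\mathbb P_f$ the corresponding probability. This notation presumes $0<\mathbb E f(Z_N)<\infty$.

All quantities are assumed measurable, and all routines treat their input points symmetrically. Symmetry costs nothing, since one can attach i.i.d. uniform tags to the $N$ points and sort by them. For a randomized learner, we condition on its seed.

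## 2 Cross-validation for finite dimensional shifts

### 2.1 Warm-up: marginal coverage

Take any algorithm that outputs a set-valued predictor, and let $C_{-i}$ be its output without observation $i$. Let $M=\sum_{i\le n}\mathbf 1\{Y_i\notin C_{-i}(X_i)\}$ count the leave-one-out errors.

**Proposition 1.** *The set*

$$
\Big\{y:\ 1+M+\sum_{i=1}^n\mathbf 1\{y\in C_{-i}(X_N)\}>\alpha N\Big\}
$$

*contains $Y_N$ with probability at least $1-\alpha$.*

*Proof.* For $i\ne j$ in $\{1,\dots,N\}$, let $Q_{ij}$ indicate that the predictor trained without points $i$ and $j$ misses point $i$. Put $Q_{jj}=0$. Charge point $j$ the amount $1+Q_{ij}-Q_{ji}\ge0$ for each $i$. The test response is excluded exactly when the total charge of point $N$ is at most $\alpha N$.

Suppose $k$ points have total charge at most $\alpha N$. The charges among these points sum to $k^2$, so $k^2\le k\alpha N$. Hence $k\le\alpha N$, and exchangeability finishes the proof. ∎

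This is the counting argument of the jackknife+, applied to binary scores with ties split evenly. The binary scores are what remove the factor of two. Suppose the underlying algorithm aims slightly above $1-\alpha$, so that $M+1\le\alpha N$. If its leave-one-out sets agree at $X_N$, Proposition 1 returns that common set unchanged.

This suggests two steps. An inner step proposes sets, and an outer step audits the proposals. Conditional calibration produces fractional proposals and leaves no slack, so it needs a finer charge.

### 2.2 Finite dimensional classes

Let $\mathcal F=\{\Phi(\cdot)^\top\beta:\beta\in\mathbb R^d\}$ contain the constants. We use conditional calibration in its dual form. Define

$$
\mathcal K=\Big\{p\in[0,1]^N:\ \sum_{i=1}^N(p_i-\alpha)\Phi(X_i)=0\Big\}. \tag{2.1}
$$

For a score vector $\mathbf S\in\mathbb R^N$ and a smoothing parameter $h\ge0$, let

$$
p(\mathbf S)\in\arg\max_{p\in\mathcal K}\ \sum_{i=1}^N\big\{p_i\mathbf S_i-h\,\mathrm{kl}(p_i,\alpha)\big\}, \tag{2.2}
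$$

where $\mathrm{kl}$ is the relative entropy between Bernoulli distributions. Given a fixed score $S$ and a candidate $y$, impute $Z_N=(X_N,y)$ and put $\mathbf S_i=S(Z_i)$. With an independent $U\sim\mathrm{Unif}(0,1]$, the conditional calibration set is

$$
\{y:\ U>p_N(\mathbf S)\}. \tag{2.3}
$$

For $h=0$, the vector $p-\alpha\mathbf 1$ is the dual variable of GCC's augmented quantile regression, and (2.3) is their randomized set. Taking $U=1$ gives their unrandomized dual set. Taking $h>0$ smooths the pinball loss. With uniform $U$, (1.1) holds for every $h$, by (2.1) and exchangeability.

**Definition.** A method is *faithful* if it outputs (2.3) whenever the learner ignores its input and returns a fixed score $S$.

**The inner step.** Give all $N$ points i.i.d. fold labels $\kappa_i$, independent of the data. For $K$-fold cross-validation the labels are uniform on $\{1,\dots,K\}$. For leave-one-out they are uniform on $[0,1]$, so each point is its own fold, and we put $K=N$.

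For a set $T$ of labels, let $S_{-T}$ be the score trained on the points whose labels are outside $T$. Define

$$
\mathbf S^T_l=S_{-(T\cup\{\kappa_l\})}(Z_l)\quad(1\le l\le N),\qquad \mathbf S^{ij}=\mathbf S^{\{\kappa_i,\kappa_j\}}.
$$

Thus $\mathbf S^{ij}$ holds cross-validated scores for all points, from fits that saw neither point $i$ nor point $j$. In particular, no fit in $\mathbf S^{iN}$ uses the test point. For $1\le i\le N$, put

$$
a_i=p_N(\mathbf S^{iN}),\qquad b_i=p_i(\mathbf S^{iN}).
$$

These are the exclusion probabilities proposed for the test point and for point $i$. Both depend on the candidate $y$.

**The outer step.** For $u\in(0,1]$ and $a,b\in[0,1]$, define the charge

$$
\omega(u;a,b)=
\begin{cases}
bu/a, & u\le a,\\
b+1-a/u, & u>a.
\end{cases}
$$

Let $\mathcal W$ be any collection of non-negative members of $\mathcal F$ that includes the constant $1$. It may consist of all of them. Our prediction set is

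$$
\hat C(X_N)=\Big\{y:\ \sum_{i=1}^N f(X_i)\big(\omega(U;a_i,b_i)-\alpha\big)>0\ \text{ for some } f\in\mathcal W \text{ with } f(X_N)>0\Big\}. \tag{2.4}
$$

**Theorem 1.** *For every distribution, learner, sample size, choice of folds and $h\ge0$,*

$$
\mathbb P_f\big(Y_N\in\hat C(X_N)\big)\ge1-\alpha\qquad\text{for all } f\in\mathcal W.
$$

*The method is faithful. Both statements remain true if $U$ is replaced by $1$ in (2.3) and (2.4).*

**Corollary 1.** *Let $\mathcal G$ be a finite collection of groups, let $\mathcal W$ consist of their indicators and the constant $1$, and let $\mathcal F$ be its span. Then $\mathbb P(Y_N\in\hat C(X_N)\mid X_N\in G)\ge1-\alpha$ for every $G\in\mathcal G$ of positive probability.*

*Proof sketch of Theorem 1.* The charge is designed to satisfy

$$
u\,\omega(u;a,b)+v\,\omega(v;b,a)\ge2uv, \tag{2.5}
$$

with equality at $(u,v)=(a,b)$. Let $x_j$ be the probability that (2.4) excludes point $j$ when it plays the role of the test point. Points $i$ and $j$ use different collections of fits, but both use the proposal $p(\mathbf S^{ij})$. So (2.5) applies to $x_i$ and $x_j$.

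Multiply by $f(X_i)f(X_j)$ and sum over pairs. The test in (2.4) then gives

$$
\Big(\sum_jf(X_j)x_j\Big)^2\le\Big(\sum_jf(X_j)x_j\Big)\,\alpha\sum_if(X_i).
$$

Dividing and using exchangeability gives coverage. Faithfulness comes from $\omega(a;a,b)=b$: when the proposals agree, the test in (2.4) is tight precisely at $U=p_N$. ∎

### 2.3 Comparison with full conformal calibration

Faithfulness describes an idealized learner. We now show that the agreement persists when the fits differ.

Let $\mathbf S^*$ be any reference score vector computed symmetrically from the $N$ points, and let $C^*=\{y:U>p_N(\mathbf S^*)\}$. This set satisfies (1.1). Two choices are of interest:

- $\mathbf S^*=\mathbf S^{\emptyset}$ gives full conformal prediction with cross-validated scores, which reruns the learner for every $y$.
- $\mathbf S^*_l=S^*(Z_l)$ gives an oracle that knows a limiting score $S^*$ and spends the whole sample on calibration.

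At $y=Y_N$, define

$$
\rho=\max_i\|\mathbf S^{iN}-\mathbf S^*\|_2,\qquad
\sigma^2=\max_{i,j,l}\mathbb E\big[(\mathbf S^{ij}_l-\mathbf S^*_l)^2\big],\qquad
\hat B=\sup_{f\in\mathcal W,\ f(X_N)>0}\frac{\max_if(X_i)}{\frac1N\sum_if(X_i)}.
$$

For groups, $\hat B\le B$ whenever each group contains at least a fraction $1/B$ of the points.

**Theorem 2.** *Let $h>0$, and use the same uniform $U$ in $\hat C$ and $C^*$.*

*(a) For every $f\in\mathcal W$,*

$$
\mathbb P_f\big(Y_N\in\hat C\,\triangle\,C^*\big)\le\frac{3\,\mathbb E_f[\rho]}{2\alpha h}.
$$

*(b) For every $B\ge1$,*

$$
\mathbb P\big(Y_N\in\hat C\,\triangle\,C^*\big)\le2\,\mathbb P(\hat B>B)+\frac{3B\sqrt K\,\sigma}{2\alpha h}.
$$

*(c) Fix $\alpha$ and $h$. Along any sequence of problems with $d\sigma^2\to0$, $\mathbb E|\mathbf S^*_1|=O(1)$ and $\hat B=O_{\mathbb P}(1)$, we have $\mathbb P(Y_N\in\hat C\,\triangle\,C^*)\to0$.*

Part (a) places no condition on the class, and the groups may be arbitrarily small. Suppose that deleting one observation changes the fitted score by at most $\gamma$ everywhere. Then the leave-one-out version disagrees with full conformal prediction with probability at most $3\gamma\sqrt N/(\alpha h)$, under every shift in $\mathcal W$. Kernel methods with a bounded kernel, a convex Lipschitz loss and a fixed ridge penalty have $\gamma=O(1/n)$ (Bousquet and Elisseeff, 2002).

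Part (b) covers a fixed number of folds. If $\hat B$ is bounded in probability and the fitted score converges in mean square at any rate, our set asymptotically matches the oracle. This holds even if $d$ is proportional to $n$ and exceeds the size of every fold.

Part (c) does not require the learner to converge. For example, it allows $\sigma=O(n^{-1/2})$ with any $d=o(n)$.

### 2.4 Related work

Cross-conformal prediction is due to Vovk (2015). Barber et al. (2021a) prove the $1-2\alpha$ bound for the jackknife+ and show that the factor of two is essentially sharp for that method. Their jackknife-minmax attains $1-\alpha$ marginally by taking the worst of the $n$ fits. Our summation over pairs follows their tournament argument.

Later developments include Kim et al. (2020), Gupta et al. (2022), Gasparin and Ramdas (2025), and arXiv:2612.13491. Prinster et al. (2022) obtain $1-2\alpha$ under one known covariate shift. Vovk (2020) avoids the factor of two by averaging e-values computed separately in each fold. Guarantees at or near $1-\alpha$ are also available under stability assumptions (Ndiaye, 2022; Steinberger and Leeb, 2023; Liang and Barber, 2025). Theorem 1 makes no such assumption.

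The conditional guarantees of Jung et al. (2023), GCC, Duchi (2025) and Bairaktari et al. (2025) take the score as fixed. Gibbs et al. (2025) use leave-one-out fits to tune a quantile regression, with asymptotic guarantees.

Existing tools give two partial solutions for overlapping groups. One can calibrate each fold separately and choose a fold at random. This is exact, but it calibrates on only about $n/K$ points. One can also take the union of the jackknife+ sets of all groups containing $X_N$, following Barber et al. (2021b). This gives $1-2\alpha$ and assigns each point the widest of its groups' sets. Neither solution is faithful. Yang and Jin (2026) show, in a split setting, that a suitably learned score can make such a union asymptotically tight. Our inner step plays a similar role.

The branch $u\le a$ of our charge corresponds to the reciprocal-ratio rule for impartial division of de Clippel, Moulin and Tideman (2008), whose consensus axiom is analogous to faithfulness. The other branch keeps the charge bounded when a proposal is near zero, which is what permits the average-case bounds in Theorem 2.

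## 3 Extension to infinite dimensional classes

The outer step does not use linearity. Let $\mathcal W$ be any family of non-negative functions of $(x,y)$, with tolerances $\tau(f)\in[0,\infty)$. Let $p(\cdot)$ be any symmetric calibration rule with values in $[0,1]^N$. Define $a_i,b_i$ as before, and put

$$
\hat C_\tau(X_N)=\Big\{y:\ \sum_{i=1}^N f(Z_i)\big(\omega(U;a_i,b_i)-\alpha\big)>N\tau(f)\ \text{ for some } f\in\mathcal W\text{ with } f(Z_N)>0\Big\}.
$$

**Theorem 3.** *For every distribution and learner,*

$$
\mathbb P_f\big(Y_N\in\hat C_\tau(X_N)\big)\ge1-\alpha-\frac{\tau(f)}{\mathbb E f(Z_N)}\qquad\text{for all } f\in\mathcal W.
$$

*Suppose also that $1\in\mathcal W$, that $\tau(1)=0$, and that every output of the calibration rule satisfies*

$$
\sum_ip_i=\alpha N,\qquad \sum_if(Z_i)(p_i-\alpha)\le N\tau(f)\quad\text{for all } f\in\mathcal W. \tag{3.1}
$$

*Then $\hat C_\tau$ equals (2.3) whenever the learner returns a fixed score.*

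Consider GCC's quantile regression with a seminorm penalty $\tau$ that vanishes on constants. Its dual constraints are $|\sum_if(X_i)(p_i-\alpha)|\le N\tau(f)$, which imply (3.1). Taking $\tau(f)=\lambda\,\mathrm{Lip}(f)$ therefore gives their lower bound $1-\alpha-\lambda\,\mathrm{Lip}(f)/\mathbb Ef$ without a split. An unsquared reproducing kernel norm with a free intercept is handled in the same way.

## 4 How much must be left out?

### 4.1 One round of cross-validation is not enough

A *one-round method* may use the observed data, the fold labels and external randomness freely. It sees the learner only through

- the out-of-fold score of each observation, from a fit to the observations in the other folds, and
- the values of any fits at the test candidates $(X_N,y)$.

The jackknife, jackknife+, jackknife-minmax and CV+ all have this form. So does any combination of their inputs with quantile regression.

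**Theorem 4.** *Fix $\alpha<1/2$ and $h=0$, and use leave-one-out or $2\le K\le n$ folds. Let $d=d_n$ and $\pi=\pi_n$ satisfy*

$$
d\le n/\log^2n,\qquad n\pi\to\infty,\qquad n\pi/d\to0.
$$

*For each large $n$, there are a distribution, a learner and $d$ groups, one of which is a group $G$ of probability $\pi$, with the following property. Every one-round method that is faithful for the span of the group indicators satisfies*

$$
\mathbb P\big(Y_N\in\hat C(X_N)\mid X_N\in G\big)\longrightarrow0.
$$

The number of groups may grow arbitrarily slowly. At the other extreme, $G$ may contain $n/\log^3n$ observations on average.

In the example, all fits agree exactly at every test point in $G$, so comparing them there gives no warning. A member of $G$ is excluded from its own fit, but it changes the scores of its neighbors. The quantile regression then carries that change back to its own threshold, a benefit that a new point does not receive. This is related to the leakage caused by leave-one-out target statistics (Prokhorenkova et al., 2018).

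### 4.2 Exact coverage

Call a method *$m$-out* if it accesses the learner only by running it on subsets of the $n$ observations of size at least $n-m$. It may evaluate the resulting scores anywhere and perform any other computation.

**Theorem 5.** *Let $m<d\le n$. Suppose an $m$-out method satisfies (1.1) for every learner and every finitely supported $P$. Let $z_1,\dots,z_N$ be distinct points such that any $d$ of their feature vectors are linearly independent. Take $z_j$ as the test point and the others, in uniformly random order, as the data.*

*Then the probability of covering $z_j$ does not depend on the learner. In particular, if such points exist, the method is not faithful.*

Exactness thus requires leaving out at least $d$ observations. A holdout of this order is also sufficient, and the calibration step can still use all $n$ observations.

**Theorem 6.** *For every class $\mathcal F$ as in Section 2.2 and every $h\ge0$, there is a faithful $(2d+1)$-out method that satisfies (1.1) for every learner, every $P$ and every integrable $f\in\mathcal F$. If $\mathcal F$ is spanned by the indicators of a partition, a $3$-out method suffices.*

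*The method excludes $y$ with a probability $\psi_N$ computed from proposals $p(\mathbf S^T)$. If all proposals used are within $\varepsilon$ of some $p^*\in\mathcal K$ in the supremum norm, then*

$$
|\psi_N-p_N^*|\le\Lambda\varepsilon.
$$

*Here $\Lambda<\infty$ depends on $\alpha$ and the $N$ feature vectors. For partitions, $\Lambda=7/\min(\alpha,1-\alpha)$.*

The construction writes $p-\alpha\mathbf 1$ as a sum of pieces. Each piece satisfies the linear equations in (2.1) and is supported on at most $d+1$ points. All points in a piece compute its weight from fits that omit them all, so they agree on that weight. The equations therefore remain exact for any learner. The audit of Section 2, applied to the pieces, keeps the resulting probabilities in $[0,1]$.

## 5 Computing the prediction set

For (2.4), draw the test label $\kappa_N$ once. The required fits omit that fold and at most two others, so there are $1+\binom K2$ of them. They can be computed in advance and reused for all test points.

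For each candidate $y$, solve the $K$ instances of (2.2) and evaluate the charges. For groups, the outer step is one sum per group containing $X_N$. To protect all non-negative members of $\mathcal F$, one can audit every $f\in\mathcal F$ that is non-negative at the $N$ sample points. This is a linear program. The enlarged family is symmetric in the points, so the proof of Theorem 1 is unchanged.

Only the last coordinate of each $\mathbf S^{iN}$ depends on $y$. Take $h=0$ and break ties by a rule that depends only on the optimal face. Then each proposal is a step function of that coordinate. For absolute residual scores, (2.4) is a finite union of intervals and can be traced by parametric linear programming.

## 6 Choosing the inner procedure

By Theorem 3, the inner calibration rule can be changed without affecting validity. One useful change is to run it at a level $\alpha'<\alpha$.

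With no slack, a slightly failed audit can make the set contain every response when $U$ is near one. Slack prevents this for stable fits. Suppose all proposals are within $\varepsilon$, in the supremum norm, of a level-$\alpha'$ solution $p^*$, and that $\alpha'\le\alpha-3\varepsilon$. If $p_N^*\ge\max(U,1/2)$, then

$$
\omega(U;a_i,b_i)\le b_i+(1-a_i/p_N^*)_+\le p_i^*+3\varepsilon,
$$

so the candidate is excluded.

Our results have several limitations. Theorem 2 needs smoothing and stability, and it measures disagreement in probability rather than in length. The general construction in Theorem 6 is impractical for large $d$, and its constant $\Lambda$ is not uniform over designs. The optimal holdout between $d$ and $2d+1$ remains open. All coverage statements average over the observed data, and we have not evaluated the procedures empirically.

## A Appendix

### A.1 The audit inequality

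The function $u\mapsto\omega(u;a,b)$ is non-negative, continuous and non-decreasing on $(0,1]$.

**Lemma 1.** *Inequality (2.5) holds for all $u,v\in(0,1]$ and $a,b\in[0,1]$.*

*Proof.* Let $F=u\,\omega(u;a,b)+v\,\omega(v;b,a)-2uv$.

If $u\le a$ and $v\le b$, then $F=bu^2/a+av^2/b-2uv=(bu-av)^2/(ab)\ge0$.

If $u>a$ and $v>b$, then $F=(u-a)(1-v)+(v-b)(1-u)\ge0$.

If $u\le a$ and $v>b$, use $u^2/a\ge2u-a$ to get

$$
F\ge b(2u-a)+va+v-b-2uv=(v-b)(1+a-2u)\ge0.
$$

The remaining case is symmetric. ∎

The next lemma is deterministic. Let $\mathcal E$ be a finite set and $Q\in[0,1]^{\mathcal E\times\mathcal E}$ an arbitrary matrix. Consider any family of constraints $\sum_ew_ex_e\le c$, with $w\ge0$ and $c>0$. Say that a constraint *involves* $e$ if $w_e>0$. Define

$$
\hat x_e=\sup\Big\{u\in(0,1]:\ \sum_{e'}w_{e'}\,\omega(u;Q_{ee'},Q_{e'e})\le c\ \text{ for every constraint involving } e\Big\},
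$$

with $\sup\emptyset=0$. By continuity and monotonicity, the set in braces is $(0,\hat x_e]$. The value $\hat x_e$ depends on $Q$ only through row $e$ and column $e$.

**Lemma 2.**

*(i) The vector $\hat x$ satisfies every constraint.*

*(ii) If $x^*\in[0,1]^{\mathcal E}$ satisfies every constraint, then $\hat x_e\ge x_e^*-D_e$, where*

$$
D_e=\sup_{(w,c)\text{ involving }e}\ \frac1c\sum_{e'}w_{e'}\big(2|Q_{ee'}-x_e^*|+|Q_{e'e}-x_{e'}^*|\big).
$$

*Proof.* (i) Fix a constraint. Let $A=\{e:w_e\hat x_e>0\}$ and $M=\sum_{e\in A}w_e\hat x_e$. Apply Lemma 1 to every ordered pair in $A$, including the diagonal, and sum with weights $w_ew_{e'}$. This gives

$$
M^2\le\sum_{e\in A}w_e\hat x_e\sum_{e'\in A}w_{e'}\,\omega(\hat x_e;Q_{ee'},Q_{e'e})\le Mc.
$$

The second inequality uses $\omega\ge0$ and the definition of $\hat x_e$. Hence $M\le c$.

(ii) Write $x=x_e^*$. We may assume $D_e<x$. Put $t=D_e/x$ and $u=(1-t)x$. We claim that

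$$
\omega(u;a,b)\le(1-t)b+\frac{2(x-a)_+}{x}. \tag{A.1}
$$

- If $a\ge x$, then $\omega=bu/a\le(1-t)b$.
- If $u\le a<x$, then $\omega-(1-t)b=bu(x-a)/(ax)\le(x-a)/x$.
- If $a<u$, then $\omega-(1-t)b=tb+(1-a/u)$, and each term is at most $(x-a)/x$.

Now take a constraint involving $e$. By (A.1), the feasibility of $x^*$ and $x\le1$,

$$
\sum_{e'}w_{e'}\,\omega(u;Q_{ee'},Q_{e'e})\le(1-t)c+\frac{cD_e}{x}=c.
$$

Thus $\hat x_e\ge u=x_e^*-D_e$. ∎

### A.2 Proofs of the main coverage guarantees

*Proof of Theorem 3.* Set $y=Y_N$. Apply Lemma 2 with $\mathcal E=\{1,\dots,N\}$ and $Q_{ji}=p_j(\mathbf S^{ij})$. For each $f\in\mathcal W$ that does not vanish on the whole sample, use the constraint

$$
w_i=f(Z_i),\qquad c=\alpha\sum_if(Z_i)+N\tau(f).
$$

Entries of $Q$ outside row and column $N$ may involve training on the test point. They appear only in this proof.

Since $\mathbf S^{ij}=\mathbf S^{ji}$, we have $Q_{Ni}=a_i$ and $Q_{iN}=b_i$. Therefore $Y_N\notin\hat C_\tau$ if and only if $U\le\hat x_N$. Permuting the points, together with their labels, permutes $\hat x$ in the same way. By exchangeability and Lemma 2(i),

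$$
\mathbb E\big[f(Z_N)\mathbf 1\{Y_N\notin\hat C_\tau\}\big]
=\mathbb E\Big[\frac1N\sum_jf(Z_j)\hat x_j\Big]
\le\alpha\,\mathbb Ef(Z_N)+\tau(f).
$$

Dividing by $\mathbb Ef(Z_N)$ proves the coverage bound.

Now let the learner return a fixed score, and let $y$ be arbitrary. All proposals equal one vector $p$, so $a_i=p_N$ and $b_i=p_i$. If $U\le p_N$, then $\omega(U;a_i,b_i)\le p_i$ for all $i$, and (3.1) shows that $y$ is excluded. If $U>p_N$, then $\omega(U;a_i,b_i)>p_i$ for all $i$, and $f=1$ shows that $y$ is included. ∎

*Proof of Theorem 1 and Corollary 1.* Take $\tau=0$. Condition (3.1) follows from $p\in\mathcal K$. Replacing $U$ by $1$ can only enlarge (2.4), and the faithfulness argument holds for each value of $U$. The corollary follows by taking $f=\mathbf 1_G$. ∎

### A.3 Proof of Theorem 2

Put $L=1/(4h)$ and $p^*=p(\mathbf S^*)$. The objective in (2.2) is $4h$-strongly concave. Adding the optimality conditions at two score vectors gives

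$$
4h\|p(\mathbf S')-p(\mathbf S)\|_2^2\le\langle p(\mathbf S')-p(\mathbf S),\mathbf S'-\mathbf S\rangle,
$$

and hence

$$
\|p(\mathbf S')-p(\mathbf S)\|_2\le L\|\mathbf S'-\mathbf S\|_2. \tag{A.2}
$$

Let $\hat x$ be as in Section A.2. For $f\in\mathcal W$, we have $\mathbb E_f\hat x_N\le\alpha=\mathbb E_fp_N^*$. Lemma 2(ii) with $x^*=p^*$ therefore yields

$$
\mathbb P_f(Y_N\in\hat C\,\triangle\,C^*)=\mathbb E_f|\hat x_N-p_N^*|\le2\,\mathbb E_f(p_N^*-\hat x_N)_+\le2\,\mathbb E_f\min(D_N,1), \tag{A.3}
$$

where

$$
D_N=\sup_{f\in\mathcal W,\ f(X_N)>0}\frac{\sum_if(X_i)\big(2|a_i-p_N^*|+|b_i-p_i^*|\big)}{\alpha\sum_if(X_i)}.
$$

**Part (a).** By (A.2), $D_N\le3L\rho/\alpha$. Substitute this in (A.3).

**Part (b).** Let $\nu=\frac1N\sum_i\mathbb E|b_i-p_i^*|$. Swapping points $i$ and $N$ shows that $\mathbb E|a_i-p_N^*|=\mathbb E|b_i-p_i^*|$. Splitting (A.3) according to whether $\hat B\le B$ gives

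$$
\mathbb P(Y_N\in\hat C\,\triangle\,C^*)\le2\,\mathbb P(\hat B>B)+\frac{6B\nu}{\alpha}. \tag{A.4}
$$

The vector $\mathbf S^{iN}-\mathbf S^*$ is the same for all $i$ in one fold $k$. Call it $\Delta_k$, and let $n_k$ be the size of the fold. By (A.2) and two applications of the Cauchy–Schwarz inequality,

$$
\sum_i|b_i-p_i^*|\le L\sum_k\sqrt{n_k}\,\|\Delta_k\|_2\le L\sqrt K\Big(\sum_i\|\mathbf S^{iN}-\mathbf S^*\|_2^2\Big)^{1/2}.
$$

Taking expectations gives $\nu\le L\sqrt K\sigma$, which proves (b).

**Part (c).** By (A.4), it suffices to show $\nu\to0$. If $\sigma=0$, then $\nu=0$. Otherwise put $t=(d\sigma^2)^{1/4}$, and assume $t\le1$.

*Step 1: the primal problem.* Define

$$
\ell(r)=h\log(1-\alpha+\alpha e^{r/h})-\alpha r,\qquad \phi=\ell'+\alpha.
$$

Then $0\le\ell(r)\le|r|$, $\ell(r)\to\infty$ as $|r|\to\infty$, and $0<\phi'\le L$. Identify $\mathcal F$ with its vectors of values at the $N$ points.

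Let $g\in\mathcal F$ minimize $\sum_l\ell(\mathbf S_l-g_l)$, and put $r=\mathbf S-g$. The first order condition says that $\phi(r)\in\mathcal K$. The gradient of the objective in (2.2) at $\phi(r)$ is $g$, which is orthogonal to all differences of points in $\mathcal K$. Hence $p(\mathbf S)=\phi(r)$.

From now on, $r$ denotes the residual vector at $\mathbf S^*$. Fix $R>0$, and let

$$
I=\{l:|r_l|\le R\},\qquad c_R=\min_{|s|\le R+1}\phi'(s),\qquad \ell_R=\min\{\ell(R),\ell(-R)\}.
$$

Comparing the minimizer with $g=0$ and using exchangeability gives $\mathbb P(i\notin I)\le\mathbb E|\mathbf S_1^*|/\ell_R$.

*Step 2: the fit moves little on average.* Perturb $\mathbf S^*$ by $\Delta$. Let $\delta\in\mathcal F$ be the resulting change in the fit, and put $r'=r+\Delta-\delta$. Since $\phi(r')-\phi(r)$ is orthogonal to $\delta$, (A.2) gives

$$
c_R\sum_{l\in I}\min\{(r_l'-r_l)^2,1\}\le\langle\phi(r')-\phi(r),r'-r\rangle=\langle\phi(r')-\phi(r),\Delta\rangle\le L\|\Delta\|_2^2.
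$$

Also $\min(\delta_l^2,1)\le2\Delta_l^2+2\min\{(r_l'-r_l)^2,1\}$ and $c_R\le L$. So whenever $\|\Delta\|_2^2\le N\sigma^2/t$,

$$
\sum_{l\in I}\min(\delta_l^2/t^2,1)\le A:=\frac{4LN\sigma^2}{c_Rt^3}. \tag{A.5}
$$

*Step 3: few points can be moved individually.* Call $i\in I$ *fragile* if some $\Delta$ with $\|\Delta\|_2^2\le N\sigma^2/t$ produces $|\delta_i|\ge t$. We claim that at most $8dA$ points are fragile. The argument is a subsampling bound of the kind used for sensitivity scores (cf. Musco et al., 2022).

If $A<1$, (A.5) shows that there are none. Otherwise, form $J\subseteq I$ by keeping each index independently with probability $1/(2A)$. The leverages

$$
\sup_{g\in\mathcal F}\frac{g_i^2}{\sum_{l\in J}g_l^2},\qquad i\in J,
$$

are the diagonal entries of a projection of rank at most $d$. So at most $2d$ of them are $1/2$ or more.

Fix a fragile $i$ and a corresponding $\delta$, and condition on $i\in J$. By (A.5) and Markov's inequality, with probability at least $1/2$ we have $\sum_{l\in J\setminus\{i\}}\min(\delta_l^2/t^2,1)<1$. In that case $\sum_{l\in J\setminus\{i\}}\delta_l^2<t^2\le\delta_i^2$, so $i$ has leverage at least $1/2$.

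Each fragile point therefore contributes at least $1/(4A)$ to an expected count that is at most $2d$. This proves the claim. By exchangeability,

$$
\mathbb P(i\text{ is fragile})\le 8dA/N=32Lt/c_R.
$$

*Step 4: conclusion.* Take $\Delta=\mathbf S^{iN}-\mathbf S^*$. Markov's inequality gives $\mathbb P(\|\Delta\|_2^2>N\sigma^2/t)\le t$. Outside this event, if $i\in I$ is not fragile, then $|b_i-p_i^*|\le L(|\Delta_i|+t)$. Since $\mathbb E|\Delta_i|\le\sigma\le t$,

$$
\nu\le\frac{\mathbb E|\mathbf S_1^*|}{\ell_R}+\Big(1+2L+\frac{32L}{c_R}\Big)(d\sigma^2)^{1/4}.
$$

Let $d\sigma^2\to0$ and then $R\to\infty$. ∎

### A.4 Proof of Theorem 4

Let $X=(J,V)$, where the *site* $J$ is uniform on $\{1,\dots,d-1\}$ and $V\sim\mathrm{Bernoulli}(\pi)$. Let $Y\sim\mathrm{Unif}[0,1]$, with $J,V,Y$ independent. The groups are the $d-1$ sites and $G=\{V=1\}$.

The learner uses the score $|y-\hat\mu(x)|$. It sets $\hat\mu(j,0)=-3$ if its training set contains a member of $G$ at site $j$. In all other cases it sets $\hat\mu=0$.

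Condition on $V_N=1$. The following events have probability tending to one.

1. No observation in $G$ lies at site $J_N$.
2. Both $G$ and site $J_N$ contain at least $1/\alpha$ observations.
3. For each observation $i\in G$, more than a fraction $\alpha$ of the observations at site $J_i$ have $V=0$ and lie outside fold $\kappa_i$.

The first fails with probability at most $n\pi/(d-1)$. The second holds because both binomial means diverge.

For the third, a site has $n/(d-1)\ge\log^2n$ observations on average. The expected number with $V=0$ outside a given fold is at least $(1-\pi)/2$ times this. Since $\pi\to0$ and $\alpha<1/2$, Chernoff bounds and a union bound over sites and folds give failure probability $O(n^2e^{-c\log^2n})$, for some $c=c(\alpha)>0$. For leave-one-out, the restriction on folds is automatic.

Work on these events. Every fit assigns the score $|y|$ to $(X_N,y)$, and the observations are almost surely distinct. Consider the fixed score that equals the out-of-fold score at each observation and $|y|$ elsewhere. A one-round method receives identical inputs from our learner and from the learner that always returns this score. By faithfulness, it outputs (2.3) for these scores.

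It remains to show that, at $y=Y_N$, every maximizer in (2.2) has $p_N=1$. Suppose $p_N<1$. On each group, the entries of $p$ sum to $\alpha$ times the size of the group. We find three observations.

- By event 2, some observation $i\in G$ has $p_i>0$. Its score is at most $1$, and $J_i\ne J_N$ by event 1.
- By event 2, some observation $k$ at site $J_N$ has $p_k>0$. By event 1, it has $V_k=0$ and score at most $1$.
- By event 3, some observation $l$ at site $J_i$ has $V_l=0$, $\kappa_l\ne\kappa_i$ and $p_l<1$. Its fit was trained on observation $i$, so its score is at least $3$.

For small $\varepsilon>0$, increase $p_N$ and $p_l$ by $\varepsilon$, and decrease $p_i$ and $p_k$ by $\varepsilon$. All group sums are preserved, so the new vector is in $\mathcal K$. The objective increases by at least $\varepsilon(0+3-1-1)>0$, a contradiction. Hence $p_N=1$, and $Y_N$ is excluded. ∎

### A.5 Proofs for exact coverage

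*Proof of Theorem 5.* Write $z_j=(x_j,y_j)$. Let $\psi_j(\mathcal A)$ be the probability that $y_j$ is excluded under learner $\mathcal A$, in the experiment described in the theorem.

For $P=\sum_it_i\delta_{z_i}$, the left side of (1.1) is a homogeneous polynomial of degree $N$ in $t$. It vanishes on the simplex, so it vanishes identically. Its coefficient of $t_1\cdots t_N$ gives

$$
\sum_{j=1}^N\big(\psi_j(\mathcal A)-\alpha\big)\Phi(x_j)=0\qquad\text{for every learner }\mathcal A. \tag{A.6}
$$

When $z_j$ is the test point, the method can train only on sets $\{z_i:i\notin A\}$ with $j\in A$ and $|A|\le m+1\le d$. Change the learner's output on one such set. This leaves $\psi_j$ unchanged for $j\notin A$. The vectors $\Phi(x_j)$, $j\in A$, are linearly independent, so (A.6) shows that $\psi_j$ is unchanged for $j\in A$ too.

Finitely many such changes make any learner agree with any other on all accessible training sets. Thus $\psi$ does not depend on the learner.

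Finally, $N>d$, so there is $\eta\ne0$ with $\sum_j\eta_j\Phi(x_j)=0$. For the fixed scores $\mathbf S=\pm\eta$, the vector $\alpha\mathbf 1+\varepsilon\mathbf S$ has a larger objective in (2.2) than $\alpha\mathbf 1$ when $\varepsilon>0$ is small. Every maximizer therefore satisfies $\langle p-\alpha\mathbf 1,\mathbf S\rangle>0$. A faithful method would give $\langle\psi-\alpha\mathbf 1,\eta\rangle$ opposite signs for these two learners, which is impossible. ∎

*Proof of Theorem 6.* Use leave-one-out labels, and let $\mathcal N=\{v\in\mathbb R^N:\sum_jv_j\Phi(X_j)=0\}$. For a finite set $\mathcal E\subset\mathcal N$, let $\Xi$ consist of the vectors $x\in[0,1]^{\mathcal E}$ with

$$
\sum_{v\in\mathcal E}x_vv_j^+\le1-\alpha,\qquad \sum_{v\in\mathcal E}x_vv_j^-\le\alpha\qquad(1\le j\le N). \tag{A.7}
$$

Here $v_j^+$ and $v_j^-$ are the positive and negative parts of $v_j$. If $x\in\Xi$, then $\alpha\mathbf 1+\sum_vx_vv\in\mathcal K$.

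*Step 1: decomposition.* We construct $\mathcal E$, whose members have supports of size at most $k$, and a Lipschitz map $\xi:\mathcal K\to\Xi$ such that

$$
p=\alpha\mathbf 1+\sum_{v\in\mathcal E}\xi_v(p)\,v. \tag{A.8}
$$

For a general class, let $\mathcal E$ consist of the vectors of $\mathcal N$ with minimal non-empty support and $\|v\|_\infty=1$. This set is finite, and we can take $k=d+1$.

We use the conformal decomposition theorem (Rockafellar, 1969). It states that every vector $\eta$ in a subspace of $\mathbb R^N$ is a non-negative combination of minimal-support vectors of that subspace whose non-zero entries have the same signs as the corresponding entries of $\eta$.

Apply it to $\eta=p-\alpha\mathbf 1$. The two sums in (A.7) equal $\eta_j^+\le1-\alpha$ and $\eta_j^-\le\alpha$. Each coefficient is at most one because $\|v\|_\infty=1$. So every $p\in\mathcal K$ has a representation (A.8) with coefficients in $\Xi$. Triangulate the polytope $\mathcal K$, choose a representation at each vertex, and interpolate affinely. Since $\Xi$ is convex, this defines the required map.

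For a partition, use instead the vectors $(\mathbf e_j-\mathbf e_i)/n_G$, where $i\ne j$ lie in a cell $G$ containing $n_G$ of the $N$ points. Give this vector the coefficient $p_j(1-p_i)$. Then $k=2$. The sums in (A.7) are at most $p_j(1-\alpha)$ and $\alpha(1-p_j)$. Equation (A.8) holds because

$$
\frac1{n_G}\sum_{i\in G}\big\{p_j(1-p_i)-p_i(1-p_j)\big\}=p_j-\alpha.
$$

*Step 2: the method.* For $v,v'\in\mathcal E$ with intersecting supports, let $T(v,v')$ be the set of labels in the union of their supports. Put

$$
Q_{vv'}=\xi_v\big(p(\mathbf S^{T(v,v')})\big).
$$

Entries for disjoint supports may be set to zero, since no constraint in (A.7) involves both vectors. Let $\hat x$ be given by Lemma 2 for the constraints (A.7), and define

$$
x_v=\min(\hat x_v,Q_{vv}),\qquad \psi=\alpha\mathbf 1+\sum_{v\in\mathcal E}x_vv.
$$

Output $\{y:U>\psi_N\}$.

By Lemma 2(i), $x\in\Xi$, so $\psi\in\mathcal K$ for every dataset and learner. All choices can be made symmetrically by sorting on the tags. Exchangeability then gives (1.1).

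Computing $\psi_N$ requires $x_v$ only when $v_N\ne0$. Each such $x_v$ uses only sets $T(v,v')$, which contain the test label and have at most $2k-1$ elements. A fit in $\mathbf S^{T(v,v')}$ omits at most one more point. Every fit thus omits the test point and at most $2k-1$ observations. This is $2d+1$ in general and $3$ for a partition.

*Step 3: continuity and faithfulness.* Let $M$ be a Lipschitz constant of $\xi$ in the supremum norms. Put

$$
H=\max_j\max\Big\{\sum_vv_j^+,\ \sum_vv_j^-\Big\},\qquad \alpha_*=\min(\alpha,1-\alpha).
$$

Suppose the proposals used are within $\varepsilon$ of $p^*$. Lemma 2(ii) with $x^*=\xi(p^*)$ shows that, for each $v$ with $v_N\ne0$,

$$
-M\varepsilon\max(3H/\alpha_*,1)\le x_v-\xi_v(p^*)\le M\varepsilon.
$$

By (A.8),

$$
|\psi_N-p_N^*|\le HM\big\{1+\max(3H/\alpha_*,1)\big\}\varepsilon.
$$

For a partition, we can take $M=2$ and have $H\le1$, so the right side is at most $(2+6/\alpha_*)\varepsilon\le7\varepsilon/\alpha_*$. Taking $\varepsilon=0$ proves faithfulness. ∎
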